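# Recursive behavioral mean-variance portfolio selection under frequent rebalancing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we study an investor who applies the behavioral mean and variance of Bi, Jin, and Meng (2018) at every rebalancing date, and we let the time between dates tend to zero. The market has constant coefficients. The two probability distortions are fixed and satisfy a tail condition. The outcome depends on the sign of one number $\kappa$. If $\kappa>0$ the optimal value explodes, and if $\kappa<0$ it is eventually optimal to hold no stock. If $\kappa=0$, as happens whenever gains and losses are distorted alike, the value converges to the solution of a fully nonlinear parabolic equation. This remains true when the investor holds a claim that is bounded and Lipschitz in the log-prices. Although returns become Gaussian and claims become replicable, neither the Markowitz fund nor the Black–Scholes price is recovered in general. The efficient fund maximizes an explicit cubic polynomial. When this fund is unique, small claims are priced with a rank-one correction of the covariance matrix. With at least three exchangeable stocks and overweighted tails, the efficient fund jumps from the index to the index plus one stock at an explicit Sharpe ratio.

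## 1. Introduction

The mean-variance theory of Markowitz (1952) selects a portfolio by trading expected return against variance. In a Black–Scholes market it gives a simple answer: every investor holds the same fund of stocks. This is so whether the investor commits to a plan (Zhou & Li, 2000) or revises it consistently (Basak & Chabakauri, 2010).

Experiments show, however, that people weight probabilities nonlinearly (Tversky & Kahneman, 1992). Bi, Jin, and Meng (2018) brought this feature into the mean-variance model. They distort gains and losses separately, center a payoff at the level $k$ where distorted gains and losses balance, and measure the distorted squared deviation from $k$. They treat the resulting problem by the quantile method of Jin and Zhou (2008). Their criterion is evaluated once, at time zero.

A distorted criterion can also be applied period by period, as in Segal (1990), Epstein and Zin (1990), and De Giorgi and Legg (2012). Passing from such a recursion to continuous time is delicate. Stadje (2010) and Madan, Pistorius, and Stadje (2017) obtained limits for convex and for spectral risk measures, after rescaling the one-period criterion with the time step. Their limits are backward stochastic differential equations, which in a Brownian market modify only the drift. Pelsser and Salahnejhad Ghalehjooghi (2016) iterated the undistorted mean-variance criterion. Ma, Wong, and Zhang (2021) recovered a tower property for increasing functions of a one-dimensional diffusion by making the distortion depend on time and state. Hu, Jin, and Zhou (2021) kept a terminal criterion and studied intrapersonal equilibria.

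What does an investor do who applies the behavioral mean and variance, unchanged, each time the portfolio is rebalanced, and who rebalances often? One might expect a degenerate limit, since a distortion usually moves the mean of a return over a period $h$ by order $\sqrt h$. But the centering of Bi et al. cancels this term when the two distortions agree. One might then expect the Markowitz solution, since short-period returns are nearly Gaussian. We show that both expectations fail. The skewness of a return contributes a term of order $h$, which competes with the risk premium.

There are three technical difficulties. The criterion is neither monotone nor concave, so dynamic programming is not directly available. Positions have no a priori bound. Finally, a hedged position has no Gaussian part, so no single expansion covers all strategies. We replace the criterion by its monotone hull, bound the resulting error, and treat hedged and unhedged positions separately.

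Our contribution has three parts. All concern constant coefficients and distortions satisfying Assumption 2.1 and $\kappa=0$; Theorem 5.1 shows that the pure investment problem degenerates when $\kappa\neq0$.

First, we identify the limit of the optimal value over all bounded adapted strategies, in the presence of a bounded Lipschitz claim (Theorem 4.1). No rescaling, convexity or differentiability of the distortions is needed. Second, we find the limiting efficient frontier and strategy (Theorem 5.1). For exchangeable stocks and overweighted tails, we find the exact point at which diversification breaks down (Theorem 5.2). Third, we determine the indifference prices of large positions and, when the frontier has positive slope, of small positions (Theorem 6.1). To our knowledge, this limit problem has not been studied before.

Related effects are known in one-period models. Barberis and Huang (2008) obtain undiversified holdings of a skewed security. Shi, Cui, and Zhou (2023) obtain coskewness pricing, and Driessen, Ebert, and Koëter (2021) study variance premia and exaggerated dependence. Here such effects persist although the skewness of each return tends to zero.

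Section 2 formulates the problem. Section 3 solves the one-period problem, and Section 4 passes to the limit. Section 5 gives the efficient frontier and strategy, and Section 6 gives the indifference price. Examples follow in Section 7, and Section 8 concludes.

## 2. Problem formulation

We describe the market in Section 2.1 and the criterion in Section 2.2. In Section 2.3 we rewrite the criterion with quantiles and introduce the constants that govern the limit.

### 2.1. The financial market

There are a bond and $m$ stocks, driven by an $m$-dimensional Brownian motion $W$ with filtration $\{\mathcal F_t\}$. The interest rate, the vector $B$ of excess returns and the invertible volatility matrix $\sigma$ are constant. Put $\Sigma=\sigma\sigma^\top$. All amounts are discounted by the bond. The vector of log-prices is
$$y(t)=y_0+bt+\sigma W(t),\qquad b_i=B_i-\Sigma_{ii}/2 .$$

Let $h=T/n$, $t_j=jh$ and $y_j=y(t_j)$. Given $\mathcal F_{t_j}$, the next log-price increment and the next vector of returns $R_{j+1}$ are distributed as
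$$D=hb+\sqrt h\,\sigma Z,\qquad R=(e^{D_i}-1)_{i\le m},$$
where $Z$ is standard normal in $\mathbb R^m$. A strategy is a sequence of bounded $\mathcal F_{t_j}$-measurable vectors $\pi_j$, the amounts held in the stocks. The bound may depend on the strategy and on $n$. Wealth starts from $x_0$ and satisfies $x_{j+1}=x_j+\pi_j^\top R_{j+1}$.

### 2.2. The recursive behavioral mean-variance problem

Let $\Phi$ be the standard normal distribution function. The following assumption is in force throughout.

**Assumption 2.1.** The distortions $w_\pm$ are continuous and strictly increasing from $[0,1]$ onto $[0,1]$. For some $\delta>0$,
$$\int_0^\infty e^{\delta z}w_\pm(\Phi(-z))\,dz<\infty .$$

The tail condition holds if $w_\pm(p)\le Cp^\beta$ for some $\beta>0$. It therefore covers the power and the Tversky–Kahneman distortions.

For $Y\ge0$ put $\widetilde{\mathbb E}_\pm(Y)=\int_0^\infty w_\pm(P(Y>x))dx$. We consider only variables $X$ with $\widetilde{\mathbb E}_\pm(X^2)<\infty$, and set
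$$e_X(c)=\widetilde{\mathbb E}_+[(X-c)^+]-\widetilde{\mathbb E}_-[(X-c)^-],$$
$$L_X(c)=\widetilde{\mathbb E}_+\{[(X-c)^+]^2\}+\widetilde{\mathbb E}_-\{[(X-c)^-]^2\}.$$

**Definition 2.1.** The *centered behavioral mean* $k(X)$ is the zero of $e_X$. The *behavioral variance* is $\widetilde V(X)=L_X(k(X))$. For a fixed risk aversion $\gamma>0$,
$$J(X)=k(X)-\tfrac\gamma2\widetilde V(X).$$

Bi et al. (2018) minimize $\widetilde V$ for a prescribed value of $k$, so $J$ is the penalized form of their criterion. Functionals like $k$ also appear in Mao and Cai (2018).

The investor may hold a claim $g(y(T))$, where $g$ is bounded and Lipschitz. Put options are an example, and $g=0$ is the pure investment problem. Let $J_j$ denote $J$ applied to the conditional law given $\mathcal F_{t_j}$. Our problem is
$$\mathcal V_n(g):=\sup_\pi U_0,\qquad U_n=x_n+g(y_n),\qquad U_j=J_j(U_{j+1}).\tag{2.1}$$

### 2.3. Formulation via quantiles

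Let $G_X(z)$ be the left quantile of $X$ at level $\Phi(z)$. Write $X'\preceq X$ if $G_{X'}\le G_X$. Define atomless probability measures on $\mathbb R$ by
$$\nu_+(z,\infty)=w_+(\Phi(-z)),\qquad \nu_-(-\infty,z)=w_-(\Phi(z)).$$
Then
$$e_X(c)=\int(G_X-c)^+d\nu_+-\int(G_X-c)^-d\nu_- ,\tag{2.2}$$
and $L_X(c)$ is the sum of the same two integrals with squared integrands.

The function $e_X$ is Lipschitz. Its slope is $-w_+(P(X>c))-w_-(P(X<c))$ almost everywhere, and lies in $[-2,-\min w_\pm(1/2)]$. So $k(X)$ is well defined, and it is monotone for $\preceq$. Since $L_X'=-2e_X$, we have
$$\widetilde V(X)=\min_cL_X(c).\tag{2.3}$$
Also $k(\lambda X+c)=\lambda k(X)+c$ and $\widetilde V(\lambda X+c)=\lambda^2\widetilde V(X)$ for $\lambda\ge0$.

Put $a=\delta/16$ and $\Xi=e^{a|Z|}$. Since $P(|Z|>r)\le\Phi(-r/2)$ for large $r$, Assumption 2.1 gives $\widetilde{\mathbb E}_\pm(\Xi^8)<\infty$. In estimates, $C$ and $c$ denote positive constants that may change from line to line and never depend on $h$. Monotonicity and (2.3) give
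$$|X|\le\lambda\Xi\ \Longrightarrow\ |k(X)|\le C\lambda,\quad \widetilde V(X)\le C\lambda^2.\tag{2.4}$$
Dominated convergence in the quantile integrals gives
$$X_n\to X\text{ a.s.},\ |X_n|\le C\Xi\ \Longrightarrow\ k(X_n)\to k(X),\quad\widetilde V(X_n)\to\widetilde V(X).\tag{2.5}$$

From now on $h$ is small. By Taylor's formula,
$$R=\sqrt h\,\sigma Z+h\,\ell_h(Z),\qquad|\ell_h(Z)|\le C\Xi,\qquad \ell_{h,i}(z)\to b_i+\tfrac12(\sigma z)_i^2,\tag{2.6}$$
where the convergence is locally uniform as $h\to0$. Backward induction with (2.4) shows that each $U_j-x_j$ is bounded. Hence (2.1) is well defined.

Finally, put
$$\kappa=k(Z_1),\qquad v=\widetilde V(Z_1)>0.$$
The number $\kappa$ has the sign of $\int_0^\infty(w_+-w_-)(\Phi(-z))dz$. In particular, $\kappa=0$ if $w_+=w_-$.

When $\kappa=0$, write $\bar w=w_++w_-$ and define a probability measure $\omega$ and two constants by
$$\omega=\frac{\nu_+|_{(0,\infty)}+\nu_-|_{(-\infty,0)}}{\bar w(1/2)},\qquad
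\alpha=\int z^2d\omega=\int_0^\infty 2z\,\frac{\bar w(\Phi(-z))}{\bar w(1/2)}\,dz,\qquad \eta=\frac{\alpha-1}2 .\tag{2.7}$$
Then $v=\alpha\bar w(1/2)$. Without distortion, $\alpha=v=1$. We say that *tails are overweighted* if $\alpha>1$. This holds, for instance, if $\bar w(p)/p$ is strictly decreasing on $(0,1/2]$.

## 3. Optimal solution for the one-period problem

We first make the criterion monotone. We then expand $k$ around a Gaussian variable, and finally optimize over the position.

### 3.1. Problem transformation

Following the idea of Maccheroni, Marinacci, Rustichini, and Taboga (2009) for the classical criterion, define the monotone hull
$$\bar J(X)=\sup\{J(X'):X'\preceq X\}.$$
It is monotone, it commutes with the addition of constants, and $J\le\bar J\le k$.

**Lemma 3.1.** *If $|X|\le\lambda\Xi$ and $\lambda$ is sufficiently small, then $\bar J(X)-J(X)\le C\lambda^8$.*

**Proof.** Let $X'\preceq X$ with $J(X')\ge J(X)$. Write $G,G'$ for the quantile functions and $k,k'$ for the centered means. Put $d=1/(2\gamma)$. By (2.4), $k\ge k'\ge J(X)\ge-d/2$ for small $\lambda$.

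For $r\ge r'\ge0$ we have $r^2-r'^2\le2d(r-r')+[(r-d)^+]^2$. Using this, (2.3) and $G'\le G$, we get
$$\begin{aligned}\widetilde V(X)-\widetilde V(X')&\le L_X(k')-L_{X'}(k')\\&\le2d\int[(G-k')^+-(G'-k')^+]\,d\nu_++\int[(G-d/2)^+]^2d\nu_+ .\end{aligned}$$
The first integral is at most $e_X(k')-e_{X'}(k')=e_X(k')\le2(k-k')$. The second is at most $C\int(G^+)^8d\nu_+\le C\lambda^8$. Multiplying by $\gamma/2$ gives $J(X')-J(X)\le C\lambda^8$. $\square$

### 3.2. Two auxiliary estimates

**Lemma 3.2.** *Assume $\kappa=0$.*

(i) *Let $|\zeta_n|\to\infty$ and $\zeta_n/|\zeta_n|\to e$ in $\mathbb R^m$. Let Borel functions $q_n$ converge locally uniformly to a continuous function $q$, with $|q_n(z)|\le Ce^{a|z|}$. Then*
$$k(\zeta_n^\top Z+q_n(Z))\to\int\mathbb E[q(Z)\mid e^\top Z=z]\,\omega(dz).$$
*If $q(z)=q_0+\frac12z^\top Az$, the limit is $q_0+\frac12\operatorname{tr}A+\eta\,e^\top Ae$.*

(ii) *If $|Y|\le\lambda\Xi$, then $|k(\zeta^\top Z+Y)|\le C\lambda$, with $C$ independent of $\zeta\in\mathbb R^m$.*

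**Proof.** See Appendix A. $\square$

Part (i) rests on the formula for the derivative of a quantile (Gourieroux, Laurent, & Scaillet, 2000), together with a bound valid at all quantile levels. Direction-dependent terms like $e^\top Ae$ are familiar from other nonlinear averages; see del Teso, Manfredi, and Parviainen (2022).

The next lemma rules out large positions.

**Lemma 3.3.** *Assume $\kappa=0$. For small $h$, all $\pi\in\mathbb R^m$ and all $Y$ with $|Y|\le\lambda\Xi$,*
$$\bar J(\pi^\top R+Y)\le C(\lambda+h)-c\min\{1,h|\pi|^2\}.$$

**Proof.** Put $X=\pi^\top R+Y$, $\xi=\sqrt h\sigma^\top\pi$ and $s=|\xi|$. By (2.6), $|X-\xi^\top Z|\le\mu\Xi$ with $\mu=\lambda+C\sqrt h\,s$. Let $X'\preceq X$. Lemma 3.2(ii) gives $k(X')\le C\mu$, which settles the case $s=0$.

Let $s>0$, and fix $\epsilon_0>0$ such that $p_0:=P(Z_1+\epsilon_0\Xi<-2)>0$. There are three cases.

- If $\mu>\epsilon_0s$, then $J(X')\le C\mu\le(C+1/\epsilon_0)\mu-s$.
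- If $k(X')\le-s$, then $J(X')\le-s$.
- Otherwise $P(X'<k(X')-s)\ge P(X<-2s)\ge p_0$, so $\widetilde V(X')\ge w_-(p_0)s^2$.

In every case $J(X')\le C\mu-c\min\{s,s^2\}$. For small $h$, the term $C\sqrt h\,s$ is at most $\frac c2\min\{s,s^2\}+C'h$. Since $\sigma$ is invertible, the result follows. $\square$

### 3.3. The limit of the one-period problem

Assume $\kappa=0$. A *fund* is an element of $\mathbb S=\{f\in\mathbb R^m:f^\top\Sigma f=1\}$. For a fund $f$, define
$$\Theta(f)=B^\top f+\eta\sum_{i=1}^mf_i(\Sigma f)_i^2,\qquad \Sigma_f=\Sigma+(\alpha-1)\,\Sigma ff^\top\Sigma .\tag{3.1}$$
The matrix $\Sigma_f$ is positive definite because $\alpha>0$.

For a symmetric matrix $\Gamma$, put $q_\Gamma(z)=\frac12(\sigma z)^\top\Gamma\sigma z$ and
$$\mathcal H_0(\Gamma)=\sup_{\zeta\in\mathbb R^m}k\big(\zeta^\top Z+q_\Gamma(Z)\big),\qquad
\mathcal H_1(\Gamma)=\max_{f\in\mathbb S}\Big\{\tfrac12\operatorname{tr}(\Sigma_f\Gamma)+\frac{[\Theta(f)^+]^2}{2\gamma v}\Big\}.$$
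Set $\mathcal H=\max\{\mathcal H_0,\mathcal H_1\}$. All three functions are nondecreasing in $\Gamma$. The function $\mathcal H_0$ is positively homogeneous, and $|\mathcal H_0(\Gamma)|\le C|\Gamma|$ by Lemma 3.2(ii).

**Proposition 3.1.** *Assume $\kappa=0$. Let $h\to0$ along a sequence. Let $q_h\to q_\Gamma$ locally uniformly, with $|q_h(z)|\le Ce^{a|z|}$. Then*
$$h^{-1}\sup_{\pi\in\mathbb R^m}\bar J\big(\pi^\top R+hq_h(Z)\big)\to\mathcal H(\Gamma).\tag{3.2}$$
*Moreover, $\mathcal H$ is continuous.*

**Proof.** By (2.4), the choice $\pi=0$ gives $\bar J\ge-Ch$. By Lemma 3.3 we may therefore restrict $\pi$ to any sufficiently large ball, independent of $h$. On such a ball, Lemma 3.1 lets us replace $\bar J$ by $J$ with an error $O(h^4)$.

Let $\pi_h$ be a bounded sequence. Put $X_h=\pi_h^\top R+hq_h(Z)$ and $\zeta_h=\sigma^\top\pi_h/\sqrt h$. Then
$$X_h/h=\zeta_h^\top Z+\pi_h^\top\ell_h(Z)+q_h(Z).$$
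Every subsequence has a further subsequence along which one of two cases occurs.

*Case 1: $\zeta_h\to\zeta$.* Then $\pi_h\to0$. By (2.4) and (2.5), $\widetilde V(X_h)=O(h^2)$ and
$$J(X_h)/h\to k(\zeta^\top Z+q_\Gamma(Z)).$$

*Case 2: $|\zeta_h|\to\infty$ and $\pi_h=\tau_hf_h$, with $f_h\to f$ in $\mathbb S$ and $0<\tau_h\to\tau\ge0$.* Apply Lemma 3.2(i) with
$$e=\sigma^\top f,\qquad q_0=\tau b^\top f,\qquad A=\sigma^\top(\Gamma+\tau\operatorname{diag}f)\sigma .$$
Apply also (2.5) to $X_h/\sqrt h$. We obtain
$$k(X_h)/h\to\tfrac12\operatorname{tr}(\Sigma_f\Gamma)+\tau\Theta(f),\qquad\widetilde V(X_h)/h\to v\tau^2.\tag{3.3}$$

Every $\zeta$ occurs in Case 1, and every pair $(f,\tau)$ with $\tau>0$ occurs in Case 2. The suprema of the limits of $J(X_h)/h$ in the two cases are thus $\mathcal H_0(\Gamma)$ and $\mathcal H_1(\Gamma)$. This proves (3.2).

Now let $\Gamma_n\to\Gamma$. Choose $h_n\to0$ such that the left side of (3.2), computed with $h_n$ and $q_{\Gamma_n}$, is within $1/n$ of $\mathcal H(\Gamma_n)$. Applying (3.2) along this sequence gives $\mathcal H(\Gamma_n)\to\mathcal H(\Gamma)$. $\square$

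**Remark 3.1.** The two cases describe two kinds of behavior. In Case 2 the investor holds a fund, whose return decides which outcomes count as gains. In Case 1 the net exposure vanishes, and gains and losses are determined at the scale of the hedging error. Example 7.1 shows that Case 1 cannot be dropped.

## 4. The optimal value in the continuous-time limit

In this section we solve problem (2.1) as $n\to\infty$. For a function $u$ of the log-prices, let
$$\Gamma u=\nabla^2u-\operatorname{diag}(\nabla u).$$
This is its matrix of dollar gammas.

We use the following comparison principle (Giga, Goto, Ishii, & Sato, 1991, Theorem 2.1). Let $F(q,A)$ be continuous and nondecreasing in $A$. Let $\overline u$ be a bounded upper semicontinuous viscosity subsolution of $u_t+F(\nabla u,\nabla^2u)=0$ on $(T_0,T)\times\mathbb R^m$. Let $\underline u$ be a bounded lower semicontinuous supersolution. If $\overline u\le g\le\underline u$ at time $T$ for a Lipschitz function $g$, then $\overline u\le\underline u$.

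Below, a *solution* is a continuous viscosity solution on $(-\infty,T]\times\mathbb R^m$ that is bounded on bounded time intervals.

**Theorem 4.1.** *Assume $\kappa=0$, and let $g$ be bounded and Lipschitz. Then*
$$u_t+\mathcal H(\Gamma u)=0,\qquad u(T,\cdot)=g\tag{4.1}$$
*has a unique solution $u^g$, and*
$$\lim_{n\to\infty}\mathcal V_n(g)=x_0+u^g(0,y_0).$$

**Proof.** For bounded Lipschitz $\psi$, define
$$\mathcal S\psi(y)=\sup_\pi\bar J\big(\pi^\top R+\psi(y+D)\big).$$
This is finite by Lemma 3.3. The operator $\mathcal S$ is monotone, and it commutes with translations and with the addition of constants. Hence it is nonexpansive in the supremum norm and preserves Lipschitz bounds. Put $u^n_n=g$ and $u^n_j=\mathcal Su^n_{j+1}$ for all integers $j<n$.

***Step 1*: We show that $0\le x_0+u_0^n(y_0)-\mathcal V_n(g)\le Ch$.**

For a given strategy, put $d_j=x_j+u_j^n(y_j)-U_j$, so that $d_n=0$. Since $J\le\bar J$ and $\bar J$ is monotone, $d_{j+1}\ge0$ implies $d_j\ge0$. This proves the first inequality.

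For the second, note that $y\mapsto\bar J(\pi^\top R+u^n_{j+1}(y+D))$ is Lipschitz, uniformly in $\pi$. So there is a feedback $\pi_j(y)$, constant on small cubes, that attains $u_j^n(y)$ up to $h^2$. Put
$$Y=u^n_{j+1}(y+D)-u^n_{j+1}(y).$$
Then $|Y|\le C\sqrt h\,\Xi$. Comparison with $\pi=0$, together with (2.4) and Lemma 3.3, gives
$$-C\sqrt h\le\bar J(\pi_j(y)^\top R+Y)\le C\sqrt h-c\min\{1,h|\pi_j(y)|^2\}.$$
Hence $|\pi_j(y)|\le Ch^{-1/4}$. The feedback is therefore a strategy, and $|\pi_j(y)^\top R+Y|\le C_1h^{1/4}\Xi$.

Use this strategy, and suppose that $d_{j+1}\le\epsilon$ for a constant $\epsilon\le h^{1/4}$. Given $\mathcal F_{t_j}$, the variable
$$U_{j+1}-x_j-u^n_{j+1}(y_j)=\pi_j^\top R+Y-d_{j+1}$$
is bounded in absolute value by $(C_1+1)h^{1/4}\Xi$. Lemma 3.1 and the monotonicity of $\bar J$ give
$$U_j\ge x_j+u^n_{j+1}(y_j)+\bar J(\pi_j^\top R+Y)-\epsilon-C_2h^2,$$
where $C_2$ does not depend on $j$, $h$ or $\epsilon$. Thus $d_j\le\epsilon+(C_2+1)h^2$. For small $h$ we have $(C_2+1)Th\le h^{1/4}$, so the induction runs down to $d_0\le(C_2+1)Th$.

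***Step 2*: We show that $u^n$ converges.**

We follow the method of Barles and Souganidis (1991). Let $\psi$ be smooth and bounded, with bounded derivatives. Taylor's formula gives
$$\psi(y+D)=\psi(y)+\nabla\psi(y)^\top R+\tfrac12D^\top\Gamma\psi(y)D+O(|D|^3e^{|D|}).\tag{4.2}$$
In $\mathcal S\psi(y)$, the term $\nabla\psi(y)^\top R$ is absorbed by shifting $\pi$. So (2.4) and Lemma 3.3 give $|\mathcal S\psi-\psi|\le C_\psi h$ for small $h$. Since $\mathcal S$ is nonexpansive,
$$|u_j^n-g|\le2\|g-\psi\|_\infty+C_\psi(T-t_j).\tag{4.3}$$

Let $\overline u(t,y)$ and $\underline u(t,y)$ be the upper and lower limits of $u_j^n(y')$ as $n\to\infty$ and $(t_j,y')\to(t,y)$. By (4.3), they are bounded on bounded time intervals. Taking for $\psi$ the mollifications of $g$ shows that both equal $g$ at time $T$.

Suppose that $\overline u-\psi$ has a strict local maximum at $(t,y)$, where $t<T$ and $\psi$ is now smooth in both variables. Modify $\psi$ away from this point so that it equals a large constant outside a compact set, and so that the maximum is global on $[t-1,T]\times\mathbb R^m$. Along a subsequence, $u^n-\psi$ then has maximum points $(t_{j_n},y'_n)\to(t,y)$ over the grid times in this strip. The monotonicity of $\mathcal S$ yields
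$$\psi(t_{j_n},y'_n)\le\mathcal S[\psi(t_{j_n}+h,\cdot)](y'_n).$$
Subtract $\psi(t_{j_n}+h,y'_n)$ and divide by $h$. By (4.2) and Proposition 3.1, we get $\psi_t+\mathcal H(\Gamma\psi)\ge0$ at $(t,y)$.

Thus $\overline u$ is a subsolution. The same argument at minima shows that $\underline u$ is a supersolution. By comparison, $\overline u=\underline u$ is the unique solution. Step 1 completes the proof. $\square$

## 5. The efficient frontier and the efficient strategy

In this section $g=0$. We first treat a general market, and then solve the exchangeable case explicitly.

### 5.1. The general market

For a deterministic strategy, $U_0=M-\frac\gamma2V$, where
$$M=x_0+\sum_jk(\pi_j^\top R),\qquad V=\sum_j\widetilde V(\pi_j^\top R).$$
Without distortion, these are the mean and the variance of terminal wealth. By the *efficient frontier* we mean the least $V$ for a given $M\ge x_0$, among deterministic strategies. Part (iii) below shows that adapted strategies bring no improvement in the limit.

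When $\kappa=0$, put
$$\Theta^*=\max_{\mathbb S}\Theta,\qquad\Lambda=\frac{(\Theta^*)^2}{2\gamma v}.$$
We have $\Theta^*\ge0$ because $\Theta$ is odd. The maximizers are called *efficient funds*, and their set is denoted by $\mathbb S^*$.

**Theorem 5.1.**

(i) *If $\kappa>0$, then $\liminf_n\mathcal V_n(0)/n\ge\kappa^2/(2\gamma v)$.*

(ii) *If $\kappa<0$, then for large $n$ we have $\mathcal V_n(0)=x_0$, and holding no stock is optimal.*

(iii) *If $\kappa=0$, then $\mathcal V_n(0)\to x_0+\Lambda T$. For each $f^*\in\mathbb S^*$, the constant strategy*
$$\pi^*=\frac{\Theta^*}{\gamma v}f^*$$
*attains this limit. If also $\Theta^*>0$, the efficient frontier converges to*
$$V=\frac{v\,(M-x_0)^2}{(\Theta^*)^2\,T}.$$

**Proof.** By (2.5), (2.6) and compactness, $k(f^\top R)/\sqrt h\to\kappa$ and $\widetilde V(f^\top R)/h\to v$, uniformly on $\mathbb S$.

(i) The constant strategy $\pi=\kappa f/(\gamma v\sqrt h)$ gives $U_0=x_0+nJ(\pi^\top R)$, and $J(\pi^\top R)\to\kappa^2/(2\gamma v)$.

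(ii) For small $h$ we have $k(\pi^\top R)\le0$ for every $\pi$. Since $J\le k$ and $k$ is monotone, backward induction gives $U_j\le x_j$. Equality holds for $\pi=0$.

(iii) We have $\mathcal H(0)=\Lambda$, so $u^0=\Lambda(T-t)$, and Theorem 4.1 gives the limit. By (3.3), $k(f^\top R)/h\to\Theta(f)$ uniformly on $\mathbb S$. Hence $nJ(\pi^{*\top}R)\to\Lambda T$.

If $\Theta^*>0$, put $S_h=\max_{\mathbb S}k(f^\top R)/\widetilde V(f^\top R)^{1/2}$, which is positive for small $h$. The Cauchy–Schwarz inequality gives $M-x_0\le\sqrt n\,S_h\sqrt V$. Equality holds for constant nonnegative multiples of a maximizing fund. Finally, $\sqrt n\,S_h\to\Theta^*\sqrt{T/v}$. $\square$

**Remark 5.1.** Part (ii) is a form of the myopic loss aversion of Benartzi and Thaler (1995). In part (iii), if $\alpha=1$ and $B\ne0$, the efficient fund is the Markowitz fund, proportional to $\Sigma^{-1}B$. In general, the efficient funds depend on the two distortions only through $\alpha$.

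### 5.2. Exchangeable stocks

Let $m\ge3$ and $\Sigma=s^2I+s_0^2\mathbf 1\mathbf 1^\top$, with $s>0$ and $s_0\ge0$. The equally weighted index has volatility $\sigma_I=(s_0^2+s^2/m)^{1/2}$. Let $B=\theta\sigma_I\mathbf 1$, so that $\theta>0$ is the Sharpe ratio of the index.

The Markowitz fund is the index fund $f^I=\mathbf 1/(m\sigma_I)$. Let $f^{(i)}$ be the fund that is a positive multiple of $\mathbf e_i-\mathbf 1/m$, where $\mathbf e_i$ is the $i$th coordinate vector. It is long stock $i$ and short the index.

Define $N>0$ and $\varphi_0\in(0,\pi/2)$ by
$$N\cos\varphi_0=\sigma_I+\frac{s^2}{m\sigma_I},\qquad N\sin\varphi_0=\frac{(m-2)s}{\sqrt{m(m-1)}}.$$

**Theorem 5.2.** *In this market, assume $\kappa=0$ and $\alpha>1$. Then*
$$\theta^*:=\eta\,\big[2N\cos^3(\varphi_0/3)-\sigma_I\big]$$
*is positive, and the following statements hold.*

(i) *If $\theta>\theta^*$, the index fund is the only efficient fund.*

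(ii) *If $\theta<\theta^*$, there are exactly $m$ efficient funds. They are*
$$\cos\varphi\;f^I+\sin\varphi\;f^{(i)},\qquad i=1,\dots,m,\tag{5.1}$$
*with a common angle $\varphi\in(2\varphi_0/3,\pi/2]$.*

(iii) *If $\theta=\theta^*$, the efficient funds are $f^I$ and the funds (5.1) with $\varphi=2\varphi_0/3$.*

**Proof.** Every fund can be written as $f=\cos\varphi\,f^I+\sin\varphi\,e/s$, with $\varphi\in[0,\pi]$, $|e|=1$ and $\mathbf 1^\top e=0$. Then $\Sigma f=\sigma_I\cos\varphi\,\mathbf 1+s\sin\varphi\,e$. With $A=\theta+\eta\sigma_I>0$, formula (3.1) becomes
$$\Theta(f)=A\cos\varphi+\eta\sin^2\varphi\Big[N\cos\varphi_0\cos\varphi+s\sin\varphi\sum_ie_i^3\Big].$$
If $\varphi>\pi/2$, replacing it by $\pi-\varphi$ increases this value. So we may take $\varphi\le\pi/2$.

For $\varphi>0$, the vector $e$ must maximize $\sum e_i^3$, a problem solved by Wilkins (1944). We recall the argument. By the Lagrange conditions, the coordinates of a maximizer take two values. If $j$ of them are positive, the sum equals $(m-2j)/\sqrt{mj(m-j)}$. This is largest exactly for $j=1$, that is, for $e/s=f^{(i)}$.

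With this choice of $e$,
$$\Theta(f)-\Theta(f^I)=(1-\cos\varphi)\,[\eta N\chi(\varphi)-A],\qquad\chi(\varphi)=(1+\cos\varphi)\cos(\varphi-\varphi_0).\tag{5.2}$$
On $[0,\pi/2]$, the function $\log\chi$ is strictly concave, with derivative $\tan(\varphi_0-\varphi)-\tan(\varphi/2)$. Hence $\chi$ has its unique maximum $2\cos^3(\varphi_0/3)$ at $\varphi=2\varphi_0/3$.

The maximum of the bracket in (5.2) is therefore $\theta^*-\theta$, which proves (i) and (iii). Also $\theta^*>0$, because $N\chi(0)>\sigma_I$.

Let $\theta<\theta^*$. The map $r\mapsto\log(\eta Ne^r-A)$ is increasing and concave where it is defined, and $\log(1-\cos\varphi)$ is strictly concave. So the logarithm of the product in (5.2) is strictly concave on the interval where that product is positive. Its derivative at $2\varphi_0/3$ is positive. Hence the maximizing angle is unique and exceeds $2\varphi_0/3$. $\square$

**Remark 5.2.** The fraction of the variance of (5.1) that is uncorrelated with the index is $\sin^2\varphi$. At the threshold it jumps from $0$ to $\sin^2(2\varphi_0/3)$, and the size of this jump does not depend on the distortions. Dimmock, Kouwenberg, Mitchell, and Peijnenburg (2021) document a link between probability weighting and underdiversification in household portfolios.

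## 6. The indifference price

In this section we assume $\kappa=0$ and return to a general claim. Since $J$ commutes with the addition of constants, the limiting price at which the investor is indifferent to buying $g$ is
$$p(g):=\lim_n[\mathcal V_n(g)-\mathcal V_n(0)]=u^g(0,y_0)-\Lambda T.$$
Without distortion, $\mathcal H(\Gamma)=\Lambda+\frac12\operatorname{tr}(\Sigma\Gamma)$, and $p(g)$ is the Black–Scholes price.

**Theorem 6.1.** *Assume $\kappa=0$, and let $g$ be bounded and Lipschitz.*

(i) *If $\Theta^*>0$, then $p(\lambda g)/\lambda\to z(0,y_0)$ as $\lambda\downarrow0$, where $z$ is the solution of*
$$z_t+\tfrac12\max_{f\in\mathbb S^*}\operatorname{tr}(\Sigma_f\,\Gamma z)=0,\qquad z(T,\cdot)=g.$$
*If the efficient fund $f^*$ is unique, this is the Black–Scholes price of $g$ for the covariance matrix*
$$\Sigma+(\alpha-1)\Sigma f^*f^{*\top}\Sigma .$$

(ii) *As $\lambda\to\infty$, $p(\lambda g)/\lambda\to z(0,y_0)$, where $z$ is now the solution of $z_t+\mathcal H_0(\Gamma z)=0$ with $z(T,\cdot)=g$. For $m=1$,*
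$$\mathcal H_0(\Gamma)=\tfrac12\sigma^2(\overline\alpha\,\Gamma^+-\underline\alpha\,\Gamma^-),$$
*where $\overline\alpha=\sup_\zeta k(\zeta Z+Z^2)$ and $\underline\alpha=-\sup_\zeta k(\zeta Z-Z^2)$. These satisfy $0\le\underline\alpha\le\alpha\le\overline\alpha<\infty$.*

**Proof.** The function $z^\lambda=[u^{\lambda g}-\Lambda(T-t)]/\lambda$ solves (4.1) with $\mathcal H$ replaced by
$$\mathcal H^\lambda(\Gamma)=[\mathcal H(\lambda\Gamma)-\Lambda]/\lambda .$$

In case (i), $\mathcal H_1(0)=\Lambda>0$ and $|\mathcal H_0(\Gamma)|\le C|\Gamma|$, so $\mathcal H=\mathcal H_1$ near $0$. For bounded $\Gamma$ and small $\lambda$, it follows that
$$\mathcal H^\lambda(\Gamma)=\max_{f\in\mathbb S}\Big\{\tfrac12\operatorname{tr}(\Sigma_f\Gamma)-\frac{(\Theta^*)^2-[\Theta(f)^+]^2}{2\gamma v\lambda}\Big\}.$$
By compactness, this tends locally uniformly to $\frac12\max_{\mathbb S^*}\operatorname{tr}(\Sigma_f\Gamma)$.

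In case (ii), take $\zeta=\tau\sigma^\top f$ and let $\tau\to\infty$ in Lemma 3.2(i). This gives
$$\mathcal H_0(\Gamma)\ge\tfrac12\operatorname{tr}(\Sigma_f\Gamma)\qquad\text{for all }f\in\mathbb S.\tag{6.1}$$
Hence $\mathcal H_0\le\mathcal H\le\mathcal H_0+\Lambda$. By homogeneity, $\mathcal H^\lambda\to\mathcal H_0$ uniformly, so $\mathcal H_0$ is continuous.

In both cases the functions $\mathcal H^\lambda$ are locally uniformly bounded near the limit. For smooth $\psi$ as in (4.2), compare $z^\lambda$ with $\psi\pm[\|g-\psi\|_\infty+C_\psi(T-t)]$. This gives the bound (4.3) for $z^\lambda$, uniformly in $\lambda$. So the upper and lower relaxed limits of $z^\lambda$ equal $g$ at time $T$.

Relaxed limits of solutions are sub- and supersolutions of the limit equation when the nonlinearities converge locally uniformly (Crandall, Ishii, & Lions, 1992, Section 6). By comparison, the two limits coincide.

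The formula for $m=1$ follows from homogeneity. The inequalities follow from (6.1), Lemma 3.2(ii) and $k(\zeta Z-Z^2)\le k(\zeta Z)=0$. $\square$

**Remark 6.1.** Suppose that the efficient fund is unique, and let $\varrho_i$ be the correlation of stock $i$ with it. By part (i), the variance implied by a small position in an option on that stock is
$$\Sigma_{ii}\,[1+(\alpha-1)\varrho_i^2].$$
Thus only the variance shared with the efficient fund is misjudged. For $m=1$, part (ii) gives the uncertain volatility equation of Avellaneda, Levy, and Parás (1995).

**Remark 6.2.** These are subjective prices, and they can exceed the cost of replication. Each period's hedging error is of order $h$, and its centered behavioral mean differs from its true mean by the same order. The errors average out over time, but the misjudgments add up. Leland (1985) obtained an adjusted volatility from a similar accumulation of transaction costs.

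## 7. Examples

We illustrate the results with the two distortions used numerically by Bi et al. (2018).

**Example 7.1.** Let $w_\pm(p)=p^2$ and $m=1$. Let $\underline Q$ and $\overline Q$ be the minimum and the maximum of two independent copies of $Z^2$. By (2.7),
$$\alpha=\mathbb E\underline Q=1-2/\pi,\qquad v=\alpha/2 .$$
If $\Theta^*>0$, small claims are priced at about $0.60$ times the true volatility. Moreover,
$$e_{Z^2}(\alpha)=\mathbb E(\underline Q-\alpha)^+-\mathbb E(\alpha-\overline Q)^+=\mathbb E(\alpha-\underline Q)^+-\mathbb E(\alpha-\overline Q)^+>0 .$$
Hence $\overline\alpha\ge k(Z^2)>\alpha$, and $\mathcal H_0(\Gamma)>\mathcal H_1(\Gamma)$ for large $\Gamma>0$.

**Example 7.2.** Let
$$w_\pm(p)=\frac{p^{0.7}}{[p^{0.7}+(1-p)^{0.7}]^{1/0.7}}.$$
Numerical integration of (2.7) gives $\alpha\approx1.85$ and $v\approx1.69$. With one stock and $\Theta^*>0$, small claims are priced at about $1.36$ times the true volatility.

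Table 1 evaluates Theorem 5.2 for $s_0=0.2$ in the limit $m\to\infty$. The threshold does not vanish as the number of stocks grows.

**Table 1.** The diversification threshold in Example 7.2.

| Idiosyncratic volatility $s$ | 0.2 | 0.4 | 0.6 |
|---|---|---|---|
| Threshold Sharpe ratio $\theta^*$ | 0.13 | 0.22 | 0.33 |
| Jump $\sin^2(2\varphi_0/3)$ | 0.25 | 0.45 | 0.55 |

## 8. Conclusion

We have determined the frequent-rebalancing limit of the recursive behavioral mean-variance problem, for constant coefficients and distortions satisfying Assumption 2.1. The pure investment problem degenerates unless $\kappa=0$. When $\kappa=0$, the distortions survive in the limit. They add a cubic term to the Markowitz problem, and they change the volatility at which claims are valued.

Two questions remain open. First, our proof uses translation invariance in the log-prices, so it does not cover random coefficients. Second, our investor trades and evaluates on the same dates. Trading between evaluations would let the investor manufacture skewness, and it would be of interest to find how the frontier depends on the ratio of the two frequencies.

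## Appendix A. The proof of Lemma 3.2

**Proof.** (i) By homogeneity, we may assume $|q_n(x)|\le e^{a|x|}$. Rotate the coordinates, passing to subsequences along which the rotations converge. We may then assume $\zeta_n=\mathbf e_1/\epsilon$, where $\epsilon=\epsilon_n\to0$ and $\epsilon\le1$. Put
$$X_n=Z_1+\epsilon q_n(Z),\qquad G_{X_n}(z)=z+\epsilon r_n(z),\qquad\bar q(z)=\mathbb E[q(Z)\mid Z_1=z].$$

Let $\phi_m$ be the standard normal density on $\mathbb R^m$. Write $x=(z+\epsilon s,z')$ with $z'\in\mathbb R^{m-1}$. Then
$$\Delta_n(z,t):=\frac{P(X_n\le z+\epsilon t)-\Phi(z)}{\epsilon}=\iint\big[\mathbf 1_{s+q_n(x)\le t}-\mathbf 1_{s\le0}\big]\phi_m(x)\,ds\,dz'.\tag{A.1}$$

***Step 1*: $r_n(z)\to\bar q(z)$ for every $z$.**

The bracket in (A.1) vanishes unless $|s|\le|t|+e^{a|x|}$. Since also $|x|\ge|z'|$, the integrand is dominated by the integrable function
$$\exp\Big\{-\frac{|z'|^2}4-\frac{\log^2\max\{1,|s|-|t|\}}{4a^2}\Big\}.$$
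Hence $\Delta_n(z,t)\to\phi_1(z)(t-\bar q(z))$. Since $r_n(z)\le t$ exactly when $\Delta_n(z,t)\ge0$, the claim follows.

***Step 2*: $|r_n(z)|\le Ce^{2a|z|}$.**

Let $L=2|z|+L_0$ with $L_0\ge2$, and let $t=1+e^{aL}$. On the set $\{0<s<1,\ |z'|\le1\}$ we have $|x|\le|z|+2\le L$, so the bracket equals $1$. This set contributes at least $ce^{-z^2}$ to (A.1).

The bracket equals $-1$ only if $e^{a|x|}\ge t+|s|$. In that case
$$|x|\ge\max\{L,\ |z'|,\ a^{-1}\log(1+|s|)\},$$
and therefore
$$\phi_m(x)\le\exp\Big\{-\frac{L^2}4-\frac{|z'|^2}8-\frac{\log^2(1+|s|)}{8a^2}\Big\}.$$
The negative contribution is thus at most $Ce^{-L^2/4}\le Ce^{-z^2-L_0^2/4}$ in absolute value.

So for a large $L_0$, independent of $z$ and $n$, we have $\Delta_n(z,t)>0$. The same estimates, with the set $\{-1<s<0,\ |z'|\le1\}$, give $\Delta_n(z,-t)<0$. Hence $|r_n(z)|\le t$.

***Step 3*: Passage to the limit.**

Fix $c\in\mathbb R$. Since $\kappa=0$, we have $e_{Z_1}(0)=0$, and (2.2) gives
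$$\frac{e_{X_n}(\epsilon c)}\epsilon=\int\frac{(z+\epsilon(r_n-c))^+-z^+}{\epsilon}\,d\nu_+-\int\frac{(z+\epsilon(r_n-c))^--z^-}{\epsilon}\,d\nu_- .$$
For large $n$ we have $G_{X_n}(-1)<\epsilon c<G_{X_n}(1)$. So the first integrand vanishes for $z\le-1$, and the second vanishes for $z\ge1$.

On the remaining half-lines, both integrands are bounded by $Ce^{2a|z|}+|c|$, which is integrable there by Assumption 2.1. The measures $\nu_\pm$ have no atom at $0$, so dominated convergence gives
$$\frac{e_{X_n}(\epsilon c)}\epsilon\to\bar w(1/2)\Big(\int\bar q\,d\omega-c\Big).$$
Since $e_{X_n}$ is decreasing, $k(X_n)/\epsilon\to\int\bar q\,d\omega$. This is the first assertion. The formula for quadratic $q$ follows from
$$\mathbb E[Z^\top AZ\mid e^\top Z=z]=\operatorname{tr}A+(z^2-1)e^\top Ae .$$

(ii) By monotonicity and homogeneity, it suffices to show that $k(\zeta^\top Z\pm\Xi)$ is bounded in $\zeta$. It is bounded on bounded sets by (2.4). By (i), every sequence with $|\zeta_n|\to\infty$ has a subsequence along which it has a finite limit. $\square$

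## References

Avellaneda, M., Levy, A., & Parás, A. (1995). Pricing and hedging derivative securities in markets with uncertain volatilities. *Applied Mathematical Finance, 2*, 73–88.

Barberis, N., & Huang, M. (2008). Stocks as lotteries: The implications of probability weighting for security prices. *American Economic Review, 98*, 2066–2100.

Barles, G., & Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis, 4*, 271–283.

Basak, S., & Chabakauri, G. (2010). Dynamic mean-variance asset allocation. *Review of Financial Studies, 23*, 2970–3016.

Benartzi, S., & Thaler, R. H. (1995). Myopic loss aversion and the equity premium puzzle. *Quarterly Journal of Economics, 110*, 73–92.

Bi, J., Jin, H., & Meng, Q. (2018). Behavioral mean-variance portfolio selection. *European Journal of Operational Research, 271*, 644–663.

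Crandall, M. G., Ishii, H., & Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society, 27*, 1–67.

De Giorgi, E. G., & Legg, S. (2012). Dynamic portfolio choice and asset pricing with narrow framing and probability weighting. *Journal of Economic Dynamics and Control, 36*, 951–972.

del Teso, F., Manfredi, J. J., & Parviainen, M. (2022). Convergence of dynamic programming principles for the $p$-Laplacian. *Advances in Calculus of Variations, 15*, 191–212.

Dimmock, S. G., Kouwenberg, R., Mitchell, O. S., & Peijnenburg, K. (2021). Household portfolio underdiversification and probability weighting: Evidence from the field. *Review of Financial Studies, 34*, 4524–4563.

Driessen, J., Ebert, S., & Koëter, J. (2021). Π-CAPM: The classical CAPM with probability weighting and skewed assets. Working paper.

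Epstein, L. G., & Zin, S. E. (1990). 'First-order' risk aversion and the equity premium puzzle. *Journal of Monetary Economics, 26*, 387–407.

Giga, Y., Goto, S., Ishii, H., & Sato, M.-H. (1991). Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains. *Indiana University Mathematics Journal, 40*, 443–470.

Gourieroux, C., Laurent, J. P., & Scaillet, O. (2000). Sensitivity analysis of values at risk. *Journal of Empirical Finance, 7*, 225–245.

Hu, Y., Jin, H., & Zhou, X. Y. (2021). Consistent investment of sophisticated rank-dependent utility agents in continuous time. *Mathematical Finance, 31*, 1056–1095.

Jin, H., & Zhou, X. Y. (2008). Behavioral portfolio selection in continuous time. *Mathematical Finance, 18*, 385–426.

Leland, H. E. (1985). Option pricing and replication with transactions costs. *Journal of Finance, 40*, 1283–1301.

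Ma, J., Wong, T.-K. L., & Zhang, J. (2021). Time-consistent conditional expectation under probability distortion. *Mathematics of Operations Research, 46*, 1149–1180.

Maccheroni, F., Marinacci, M., Rustichini, A., & Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. *Mathematical Finance, 19*, 487–521.

Madan, D., Pistorius, M., & Stadje, M. (2017). On dynamic spectral risk measures, a limit theorem and optimal portfolio allocation. *Finance and Stochastics, 21*, 1073–1102.

Mao, T., & Cai, J. (2018). Risk measures based on behavioural economics theory. *Finance and Stochastics, 22*, 367–393.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance, 7*, 77–91.

Pelsser, A., & Salahnejhad Ghalehjooghi, A. (2016). Time-consistent actuarial valuations. *Insurance: Mathematics and Economics, 66*, 97–112.

Segal, U. (1990). Two-stage lotteries without the reduction axiom. *Econometrica, 58*, 349–377.

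Shi, Y., Cui, X., & Zhou, X. Y. (2023). Beta and coskewness pricing: Perspective from probability weighting. *Operations Research, 71*, 776–790.

Stadje, M. (2010). Extending dynamic convex risk measures from discrete time to continuous time: A convergence approach. *Insurance: Mathematics and Economics, 47*, 391–404.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty, 5*, 297–323.

Wilkins, J. E. (1944). A note on skewness and kurtosis. *Annals of Mathematical Statistics, 15*, 333–335.

Zhou, X. Y., & Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. *Applied Mathematics and Optimization, 42*, 19–33.
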